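# Sharp sample complexity of support recovery with $\mathbb L_2$-Boosting: when shrinkage helps and when it cannot

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how many observations $\mathbb L_2$-Boosting needs to select exactly the support of an $S$-sparse regression function. The dictionary is uniformly bounded and satisfies the exact recovery condition, and the design has an arbitrary law. The answer changes abruptly when the cumulative coherence $\mu$ of the active atoms crosses $1/2$. For $\mu<1/2$, the worst-case sample size exceeds the information-theoretic lower bound by $S^{3/2}+\gamma^2S^2$, where $\gamma$ is the shrinkage parameter. For $1/2<\mu<1$, the excess is $S^2$ for every $\gamma$, even when inactive atoms are orthogonal to active ones. In both cases, active coefficients of the optimal order $\sigma\sqrt{\log p/n}$ are detected. We also derive a recovery guarantee for multi-task Boosting.

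**Keywords** Boosting, support recovery, shrinkage, sample complexity.

## 1 Introduction

**Context of the work** We observe $n$ independent copies of $(X,Y)$, where

$$Y=f(X)+\varepsilon,\qquad f=\sum_{j=1}^p a_jg_j,$$

and at most $S$ coefficients are non-zero. $\mathbb L_2$-Boosting repeatedly picks the atom $g_j$ most correlated with the residual and adds a fraction $\gamma$ of its fit to the model.

Champion, Cierco-Ayrolles, Gadat and Vignes [CCGV14] asked when the selected atoms are exactly the active ones, for a bounded dictionary and an arbitrary law of $X$. Their main recovery theorem assumes that $\sum|a_j|$ is bounded and that the active coefficients exceed $(\log n)^{-\kappa}$, which confines $S$ to a power of $\log n$. They left the optimal conditions open and pointed to shrinkage as the source of the difficulty.

We find the trade-off between all these parameters. Let $\alpha$ be the smallest magnitude of an active coefficient and $\sigma^2$ the noise variance. Let $\mu$ bound the sum of the absolute correlations between one active atom and the other active atoms. The necessary and sufficient sample size is of order

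$$\Psi=\Big(S+\frac{\sigma^2}{\alpha^2}\Big)\log p+\begin{cases}S^{3/2}+\gamma^2S^2&\text{if }0\le\mu<1/2,\\ S^2&\text{if }1/2<\mu<1.\end{cases}\tag{1}$$

Below the threshold, shrinkage saves a factor of up to $\sqrt S$ in data, and the gain stops at $\gamma\asymp S^{-1/4}$. Above it, no value of $\gamma$ improves the order.

**Related works** Bühlmann [Büh06] proved the consistency of $\mathbb L_2$-Boosting in high dimension, and prediction rates are studied in [LSK16]. The exact recovery condition and cumulative coherence come from Tropp [Tro04]; see [GV06] for Matching Pursuit.

For Gaussian designs, the order $S\log p$ governs support recovery by Orthogonal Matching Pursuit [TG07] and by the Lasso [Wai09]. These proofs exploit independence, which orthogonality does not provide. For trigonometric dictionaries, Kunis and Rauhut [KR08] obtained the order $S\log p$ for the first greedy step, and $S^2\log p$ for the whole run. Rauhut [Rau08] showed that greedy methods can fail with super-linear sample sizes when $f$ is chosen after the sample. In our lower bounds, $f$ is fixed in advance. The exponent $3/2$ appears in a sufficient condition of Poon, Keriven and Peyré [PKP19] for the Beurling Lasso. Their argument controls one dual certificate, whereas we must follow a whole data-dependent trajectory.

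Small-step Boosting follows the Lasso path when that path is monotone [EHJT04, HTTW07], and this idea guides our upper bound. Vogt [Vog18] separated the two methods on a deterministic design. Benefits of shrinkage have been studied for approximation rates [KS23] and in a Gaussian model with a fixed number of active variables [Tio26]. To our knowledge, neither the dependence on $\gamma$ in (1) nor the transition at $\mu=1/2$ has been identified before.

**Organisation of the paper** Section 2 states the univariate results and describes the mechanisms behind them. Section 3 treats the multi-task setting, and Section 4 concludes. Complete proofs are given in Appendices A and B.

## 2 Support recovery with $\mathbb L_2$-Boosting

### 2.1 Algorithm and hypotheses

Let $\langle\cdot,\cdot\rangle_{(n)}$ be the empirical inner product. We write $G_{ij}=\mathbb E[g_i(X)g_j(X)]$, $\hat G_{ij}=\langle g_i,g_j\rangle_{(n)}$ and $\mathcal S=\{j:a_j\ne0\}$.

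**Algorithm 1** ($\mathbb L_2$-Boosting with shrinkage $\gamma\in(0,1]$). Set $\beta_0=0\in\mathbb R^p$. For $k=0,1,\dots$:

- **Step 1.** Compute the *scores* $c_{k,j}=\langle Y-\sum_i\beta_{k,i}g_i,\,g_j\rangle_{(n)}$ and select $j_k$ maximising $|c_{k,j}|$.
- **Step 2.** Obtain $\beta_{k+1}$ by adding $\gamma c_{k,j_k}$ to coordinate $j_k$ of $\beta_k$.

This is Algorithm 2 of [CCGV14]. Ties are broken by any rule based on the data. Put $\hat{\mathcal S}_k=\{j_0,\dots,j_{k-1}\}$. We say that the algorithm *recovers the support* if $\hat{\mathcal S}_k=\mathcal S$ for some $k$. Our lower bounds therefore apply to every stopping rule.

**Hypothesis $\mathbf{H_{dim}}$** We have $\mathbb E g_j(X)^2=1$, $|g_j|\le K$ and $1\le|\mathcal S|\le S$. The noise is centred Gaussian, independent of $X$, with variance at most $\sigma^2$.

**Hypothesis $\mathbf{H_S}$** $\ \max_{j\notin\mathcal S}\|G_{\mathcal{SS}}^{-1}G_{\mathcal Sj}\|_1\le\rho<1$.

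**Hypothesis $\mathbf{H_{coh}}$** $\ \max_{i\in\mathcal S}\sum_{j\in\mathcal S\setminus\{i\}}|G_{ij}|\le\mu<1$.

**Hypothesis $\mathbf{H_{SNR}}$** $\ \min_{j\in\mathcal S}|a_j|\ge\alpha>0$.

Hypothesis $\mathbf{H_S}$ is the exact recovery condition for the population inner product. Hypothesis $\mathbf{H_{coh}}$ places the eigenvalues of $G_{\mathcal{SS}}$ in $[1-\mu,1+\mu]$. A *model* consists of a law for $X$, a dictionary of $p$ atoms, a vector $a$ and a noise level. It is *admissible* if the four hypotheses hold.

### 2.2 The sample complexity

**Theorem 2.1 (Sample complexity)** *Fix $\rho\in[0,1)$ and $\mu\in[0,1)\setminus\{1/2\}$. Fix $K\ge K_0(\mu)$, where $K_0(\mu)=4$ for $\mu<1/2$ and $K_0(\mu)$ is given by Theorem 2.4 otherwise. There are positive constants $c,C,S_0$, depending only on $(K,\rho,\mu)$, such that the following holds for all $S\ge S_0$, $p\ge8S$, $\alpha>0$, $\sigma\ge0$ and $\gamma\in(0,1]$.*

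*(i) If $n\ge C\Psi$, Algorithm 1 recovers the support with probability at least $0.9$ in every admissible model.*

*(ii) If $n\le c\Psi$, there is an admissible model in which this probability is at most $1/2$.*

The polynomial terms in (1) are a cost of the algorithm. In the noiseless orthonormal case, Basis Pursuit recovers $a$ from $O(S\log p)$ observations [CP11].

### 2.3 Sufficient conditions

**Theorem 2.2 (Support recovery)** *Consider an admissible model and let $0<\eta\le1/e$. Set $Q=S^2$. If $\mu<1/2$, one may instead set $Q=S^{3/2}\log(1/\eta)+\gamma^2S^2$. There is $B=B(K,\rho,\mu)$ with the following property. Suppose that $\lambda_*>0$ and*

$$n\ge B\big(S\log(p/\eta)+Q\big),\qquad B\sigma\sqrt{\frac{\log(p/\eta)}n}\le\lambda_*\le\frac{(1-\mu)\alpha}5.$$

*Stop Algorithm 1 at the first $k$ such that $\max_j|c_{k,j}|\le\lambda_*$. With probability at least $1-\eta$, this $k$ is finite and $\hat{\mathcal S}_k=\mathcal S$.*

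No upper bound on the coefficients is required.

The proof compares the run with a population Lasso path that is independent of the design. When the largest score is $\lambda$, the two differ by $O(\lambda\sqrt S(\gamma+\sqrt{S/n}))$ in Euclidean norm, however many iterations have elapsed. This difference may be aligned with a row of $\hat G-G$, whose restriction to $\mathcal S$ has norm about $\sqrt{S/n}$. Requiring the product of the two norms to be smaller than $\lambda$ gives the two polynomial terms.

### 2.4 Necessary conditions

The alignment just described does occur, and it can produce many errors.

**Theorem 2.3 (Orthonormal dictionaries)** *There are absolute constants $c_0,C_0>0$ with the following property. Let $S\ge C_0$, $n\ge C_0S$ and $\gamma\in(0,1]$, and let $J$ be an integer such that*

$$1\le J\le c_0\Big(\frac{\gamma^2S^2}n+\frac{S^3}{n^2}\Big).$$

*There is a noiseless model with an orthonormal dictionary bounded by $4$, with $J$ inactive atoms and at most $S$ active atoms, whose coefficients equal $1$ or $1/2$. In this model, with probability at least $0.9$, Algorithm 1 selects at least $J/2$ inactive atoms before it has selected all the active ones.*

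**Theorem 2.4 (Coherence above $1/2$)** *Let $\mu\in(1/2,1)$. There are $K_0(\mu)\ge4$ and $n_0(\mu)$ such that, for every $n\ge n_0$, there is a noiseless model with the following properties.*

*(i) Its atoms are normalised and bounded by $K_0$, at most $\sqrt n$ of them are active, and $\mathbf{H_{coh}}$ holds. Its only inactive atom is orthogonal to all the others.*

*(ii) With probability at least $0.9$, no run of Algorithm 1 with step sizes $\gamma_k\in(0,1/2]$ recovers the support. The step sizes may vary with $k$ and depend on the data in any way.*

When $\mu>1/2$, an active atom can leave the competition while the largest score decreases by a large factor. Its coefficient keeps a record of an early sampling error. That record is initially negligible, but it eventually has the same size as the rest of the residual. The records of many atoms then add up in the score of the inactive atom.

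**Remark 1** In the model of Theorem 2.4, the Lasso with a small enough penalty recovers the support with probability tending to one. By [Fuc04], it suffices that $|\hat G_{j\mathcal S}\hat G_{\mathcal{SS}}^{-1}\operatorname{sign}(a_{\mathcal S})|<1$ for the inactive atom $j$. With the deterministic vector $v=G_{\mathcal{SS}}^{-1}\operatorname{sign}(a_{\mathcal S})$, this quantity is at most

$$|\hat G_{j\mathcal S}v|+\|\hat G_{j\mathcal S}\|_2\,\|\hat G_{\mathcal{SS}}^{-1}\|\,\|(\hat G-G)_{\mathcal{SS}}v\|_2=O_P\big(\sqrt{S/n}+S^{3/2}/n\big),$$

by second moments. This tends to zero because $S\le\sqrt n$.

## 3 Multi-task situations

The Boost-Boost algorithms of [CCGV14] treat $m$ responses $Y^i=f^i(X)+\varepsilon^i$. Each iteration chooses a task and performs one step of Algorithm 1 on it. We restrict this choice to the tasks whose largest absolute score exceeds $\lambda_*$, and stop when none remains.

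**Corollary 3.1** *Suppose that each task is admissible and that the conditions of Theorem 2.2 hold with $\eta/m$ in place of $\eta$. For any rule choosing among the remaining tasks, all $m$ supports are recovered with probability at least $1-\eta$.*

**Proof** The steps spent on one task form a run of Algorithm 1, stopped as in Theorem 2.2. A union bound concludes. □

The noise coordinates may be dependent and may have different variances. The lower bounds of Section 2 also apply to each task, for the same reason.

## 4 Concluding remarks

Equation (1) describes the effect of shrinkage on exact variable selection on both sides of $\mu=1/2$. It is a worst-case statement, and particular dictionaries may require fewer observations. We have not determined the order at $\mu=1/2$ itself. Our upper bound uses Gaussian noise, and the constant $K_0(\mu)$ in our construction grows as $\mu$ decreases to $1/2$.

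## A Appendix: Proof of the sufficient conditions

Inequalities, absolute values, minima and maxima of vectors are taken coordinatewise. For a matrix, $\|\cdot\|$ is the spectral norm.

We may assume that $S=|\mathcal S|$, that $\sigma^2$ is the noise variance and, after changing signs of atoms, that $a_i>0$ on $\mathcal S$. We identify vectors supported on $\mathcal S$ with elements of $\mathbb R^S$. Put $L=\log(1/\eta)$ and $L_p=\log(p/\eta)$. Constants $C$ depend on $(K,\rho,\mu)$ but not on $B$, which is chosen large. Let $E=(\hat G-G)_{\cdot\mathcal S}$, a $p\times S$ matrix with rows $E_j$, and let $E_{\mathcal S}=(\hat G-G)_{\mathcal{SS}}$.

### A.1 Concentration inequalities

We use the following consequence of Talagrand's inequality [Bou02]. Let $V_1,\dots,V_n$ be i.i.d. centred vectors with $\|V_1\|_2\le b$, whose covariance matrix has norm at most $v$. With probability at least $1-e^{-x}$,

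$$\Big\|\frac1n\sum_tV_t\Big\|_2\le C\Big(\sqrt{\mathbb E\|V_1\|_2^2/n}+\sqrt{vx/n}+bx/n\Big).\tag{2}$$

Let $\tilde a$ be the least squares estimator on $\mathcal S$, and let $\zeta_j=\langle Y-\sum_i\tilde a_ig_i,g_j\rangle_{(n)}$, which vanishes on $\mathcal S$.

If $\sigma>0$ and $\hat G_{\mathcal{SS}}$ is invertible, put $Z=\sigma^{-1}\sqrt n\,\hat G_{\mathcal{SS}}^{1/2}(\tilde a-a)$. Otherwise let $Z$ be an auxiliary standard Gaussian vector. Given the design, $Z$ is always standard Gaussian. Hence

$$a^*=a+\sigma n^{-1/2}G_{\mathcal{SS}}^{-1/2}Z$$

is independent of the design.

**Lemma A.1** *With probability at least $1-\eta/2$,*

$$\max_j\|E_j\|_2\le R:=C\sqrt{(S+L_p)/n},\qquad\|E_{\mathcal S}\|\le\delta:=C\sqrt{S\log(S/\eta)/n},$$

$$\|\tilde a-a\|_\infty+\|a^*-a\|_\infty+\|\zeta\|_\infty\le C\lambda_*/B,\qquad\|\tilde a-a^*\|_2\le C\lambda_*S\sqrt{L/n}.$$

**Proof** Apply (2) to $V=g_j(X)g_{\mathcal S}(X)-G_{\mathcal Sj}$, for which $\mathbb E\|V\|_2^2\le K^2S$, $v\le2K^2$ and $b\le2K^2\sqrt S$. A union bound and $n\ge SL_p$ give the first estimate. The second follows from the matrix Bernstein inequality [Tro12], since $\|g_{\mathcal S}\|_2^2\le K^2S$.

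For large $B$, the eigenvalues of $\hat G_{\mathcal{SS}}$ are then at least $(1-\mu)/2$. Given the design, every coordinate in the third estimate is centred Gaussian with variance at most $C\sigma^2/n$. A union bound proves that estimate.

Finally, the formula $A^{-1/2}=\frac2\pi\int_0^\infty(A+t^2)^{-1}dt$ gives $\|\hat G_{\mathcal{SS}}^{-1/2}-G_{\mathcal{SS}}^{-1/2}\|\le C\delta$. Combine this with $\|Z\|_2\le C\sqrt{S+L}$ and $\lambda_*\ge\sigma\sqrt{L_p/n}$. □

We work on this event. For large $B$, both $\tilde a$ and $a^*$ lie between $a/2$ and $3a/2$, and $\|\zeta\|_\infty\le(1-\rho)\lambda_*/2$.

### A.2 A criterion for correct selection

Suppose that $\hat{\mathcal S}_k\subset\mathcal S$. Write

$$h_k=\tilde a-\beta_k,\qquad H_k=\|h_k\|_\infty,\qquad\lambda_k=\max_{i\in\mathcal S}|c_{k,i}|,$$

so that $c_k=G_{\cdot\mathcal S}h_k+Eh_k+\zeta$. For a fixed $0<\nu\le(1-\mu)(1-\rho)/8$, consider the property

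$$\|Eh_k\|_\infty\le\nu H_k.\tag{$P_k$}$$

**Lemma A.2** *Assume that $\hat{\mathcal S}_k\subset\mathcal S$ and that $(P_k)$ holds. If $\lambda_k>\lambda_*$, the next selected atom is active. Otherwise the algorithm stops and $\hat{\mathcal S}_k=\mathcal S$.*

**Proof** We have $\lambda_k\ge(1-\mu-\nu)H_k\ge(1-\mu)H_k/2$. For $j\notin\mathcal S$, Hypothesis $\mathbf{H_S}$ gives

$$|c_{k,j}|\le\rho(\lambda_k+\nu H_k)+\nu H_k+|\zeta_j|\le\tfrac{1+\rho}2\lambda_k+\tfrac{1-\rho}2\lambda_*.$$

This is smaller than $\lambda_k$ if $\lambda_k>\lambda_*$, and at most $\lambda_*$ otherwise. In the second case $H_k\le2\alpha/5<\min_i\tilde a_i$, so every active coordinate has been updated. □

For large $B$, each active step before stopping lowers the squared empirical norm of the residual by at least $\gamma\lambda_*^2/2$. It therefore suffices to prove $(P_k)$ up to and including the stopping time.

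If $Q=S^2$, this is immediate: $\|Eh_k\|_\infty\le R\sqrt SH_k$ and $R\sqrt S\le C/\sqrt B$.

From now on, let $\mu<1/2$ and $Q=S^{3/2}L+\gamma^2S^2$. Put $\kappa=1-2\mu$, and also require $\nu\le\kappa/16$. The preceding argument still applies if $\gamma>\kappa/8$, so we assume that $\gamma\le\kappa/8$.

### A.3 The reference path and a maximal inequality

Let $M=G_{\mathcal{SS}}-I$. For $\lambda\ge0$, define $u(\lambda)$ and $w(\lambda)$ by

$$u(\lambda)=\min\{a^*,w(\lambda)\},\qquad w(\lambda)=\lambda\mathbf 1-Mu(\lambda).$$

This fixed point equation is a contraction in the supremum norm. Its solution satisfies $u(0)=0$ and $u(2\|a^*\|_\infty)=a^*$, and it is $2$-Lipschitz in that norm. Consequently,

$$w(\lambda)-w(\lambda')\ge\kappa(\lambda-\lambda')\mathbf 1\qquad(\lambda\ge\lambda').\tag{3}$$

The sets $\{i:w_i(\lambda)<a_i^*\}$ are therefore nested. After relabelling, each has the form $A_r=\{1,\dots,r\}$. The path $u$ is piecewise linear. On each piece its derivative is one of the vectors $v_r=G_{A_rA_r}^{-1}\mathbf 1$, extended by zero, where $v_0=0$.

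**Lemma A.3** *Given any $a^*>0$, with probability at least $1-\eta/2$,*

$$\max_r\|Ev_r\|_\infty\le R_1:=C\sqrt{SL_p/n},\qquad\max_r\|E_{\mathcal S}v_r\|_2\le R_2:=CS\sqrt{L/n}.$$

**Proof** Given $a^*$, the $v_r$ are fixed and $\|v_r\|_\infty\le2$. Each $E_jv_r$ is an average of centred variables whose magnitude and variance are at most $CS$. Inequality (2) and a union bound give the first estimate.

For $r'<r$, the vector $G_{A_rA_r}(v_r-v_{r'})$ vanishes on $A_{r'}$ and is bounded by $2$ elsewhere. Thus $\|v_r-v_{r'}\|_1\le4(r-r')$ and $\|v_r-v_{r'}\|_2\le4\sqrt{r-r'}$.

For each dyadic interval $(r',r]\subset(0,S]$ of length $2^t$, apply (2) with $x_t=L+2\log(S/2^t)+3$. This gives

$$\|E_{\mathcal S}(v_r-v_{r'})\|_2\le C\big(\sqrt{S2^tx_t/n}+\sqrt S\,2^tx_t/n\big).$$

The failure probabilities add up to at most $\eta/4$. Every $v_r$ is a sum of such increments, with at most one for each $t$. Summing over $t$ gives $C(S\sqrt{L/n}+S^{3/2}L/n)$. The first term dominates because $n\ge SL$. □

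Since $u(\lambda)=\int_0^\lambda u'$, we obtain

$$\|Eu(\lambda)\|_\infty\le\lambda R_1,\qquad\Big\|\sup_{\lambda'\le\lambda}|E_{\mathcal S}u(\lambda')|\Big\|_2\le\lambda R_2.\tag{4}$$

The next lemma is the classical Rademacher–Menshov argument. Put $\ell=5+\log_2S$.

**Lemma A.4** *If $x_0\ge x_1\ge\dots\ge x_m$ in $\mathbb R^S$, then*

$$\big\|\max_l|E_{\mathcal S}(x_0-x_l)|\big\|_2\le\delta\ell\,\|x_0-x_m\|_2.$$

**Proof** Interpolate the path linearly and cut it into $2^t$ pieces of equal $\ell_1$ length. Their decrements $\Delta_{t,b}$ are non-negative and sum to $\Delta=x_0-x_m$. Hence

$$\sum_b\|\Delta_{t,b}\|_2^2\le\min\{\|\Delta\|_2^2,\,2^{-t}\|\Delta\|_1^2\}\le\min\{1,S2^{-t}\}\|\Delta\|_2^2.$$

Each $x_0-x_l$ is a sum of at most one decrement per level $t\ge0$. At each level, bound the maximum over $b$ by the square root of the sum of squares. The result follows from $\sum_t\min\{1,S2^{-t}\}^{1/2}\le\ell$. □

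### A.4 Proof of Theorem 2.2 for small steps

Define

$$\Theta=\|\tilde a-a^*\|_2/\lambda_*+R_2+\gamma\sqrt S+\sqrt S\,\delta^2\ell^2.$$

The condition on $n$ implies

$$RS\sqrt{L/n}\le\frac CB,\qquad R\gamma\sqrt S\le\frac C{\sqrt B},\qquad R\sqrt S\le CS^{1/4},\qquad\delta^2\le\frac{C\ell}{B\sqrt S}.$$

Thus $R$, $R_1$, $\delta\ell$ and $R\Theta$ are all at most $C/\sqrt B$.

By (4), $\|Eh_0\|_\infty\le2R_1\|a^*\|_\infty+R\Theta\lambda_*$. Since $\|a^*\|_\infty\le3H_0$ and $\lambda_*\le H_0$, this proves $(P_0)$.

Now assume that $(P_l)$ holds and $\lambda_l>\lambda_*$ for all $l\le k$. We prove $(P_{k+1})$.

**Step 1: monotonicity.** For $l\le k$, we have $H_l/2\le\lambda_l\le2H_l$ and

$$|c_{l,i}-h_{l,i}|\le(\mu+\nu)H_l\le(1-\kappa/2)\lambda_l\qquad(i\in\mathcal S).$$

Suppose that $h_l\ge0$. The selected atom $i$ then has score $+\lambda_l$, and $h_{l,i}\ge\kappa\lambda_l/2\ge\gamma\lambda_l$. By induction, $h_0\ge h_1\ge\dots\ge h_{k+1}\ge0$. In particular, $\Lambda_l:=\min_{l'\le l}\lambda_{l'}$ satisfies $H_l\le2\Lambda_l$.

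**Step 2: comparison with the reference path.** Put

$$e_l=h_l-u(\Lambda_l),\qquad y_l=E_{\mathcal S}h_l,\qquad\pi_l=|M||e_l|+|y_l|,$$

where $|M|$ is the entrywise absolute value. On $\mathcal S$ we have $h_l=c_l-Mu(\Lambda_l)-Me_l-y_l$.

Fix $k'\le k$, and choose $l\le k'$ with $\lambda_l=\Lambda_{k'}$. Then $h_{k'}\le h_l\le w(\Lambda_{k'})+\pi_l$ and $h_{k'}\le\tilde a$. Hence $e_{k'}\le|\tilde a-a^*|+\pi_l$.

For the lower bound, if atom $i$ has not been selected before time $k'$, then $e_{k',i}\ge-|\tilde a_i-a_i^*|$. Otherwise let $l<k'$ be its last selection. By (3),

$$h_{k',i}=h_{l,i}-\gamma\lambda_l\ge w_i(\Lambda_l)-\gamma\Lambda_l-\pi_{l,i}\ge u_i(\Lambda_{k'})+\kappa(\Lambda_l-\Lambda_{k'})-\gamma\Lambda_l-\pi_{l,i}.$$

Together, these bounds give

$$|e_{k'}|\le|\tilde a-a^*|+\max_{l\le k'}\big\{\pi_l+[\gamma\Lambda_l-\kappa(\Lambda_l-\Lambda_{k'})]\mathbf 1\big\}.\tag{5}$$

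Let $e^\sharp=\max_{l\le k}\{|e_l|-\kappa(\Lambda_l-\Lambda_k)\mathbf 1\}$, so that $e^\sharp\ge|e_k|$. The row sums of $|M|$ are at most $1/2$, whence $|M||e_l|\le|M|e^\sharp+\frac\kappa2(\Lambda_l-\Lambda_k)\mathbf 1$. Subtract $\kappa(\Lambda_{k'}-\Lambda_k)\mathbf 1$ from (5) and maximise over $k'$ to get

$$e^\sharp\le|M|e^\sharp+|\tilde a-a^*|+\max_{l\le k}\big\{|y_l|+[\gamma\Lambda_l-\tfrac\kappa2(\Lambda_l-\Lambda_k)]\mathbf 1\big\}.$$

Since $\|y_l\|_\infty+\gamma\Lambda_l\le(2\nu+\gamma)\Lambda_l\le\kappa\Lambda_l/4$, the terms with $\Lambda_l\ge2\Lambda_k$ are non-positive. Only the window $W=\{l\le k:\Lambda_l<2\Lambda_k\}$ matters. The symmetric matrix $|M|$ has norm at most $1/2$, so

$$\|e_k\|_2\le2\|\tilde a-a^*\|_2+4\gamma\sqrt S\Lambda_k+2\big\|\max_{l\in W}|y_l|\big\|_2.\tag{6}$$

**Step 3: the maximum over the window.** Let $\theta=\max_{l\le k}\|e_l\|_2/\Lambda_l$ and $N=\lfloor(20\delta\ell)^{-2}\rfloor\ge1$. Split $W$ into at most $N$ intervals, on each of which $\Lambda_l$ varies by at most $\Lambda_k/N$. On such an interval $[l_0,l_1]$,

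$$y_l=E_{\mathcal S}u(\Lambda_{l_0})+E_{\mathcal S}e_{l_0}+E_{\mathcal S}(h_l-h_{l_0}),\qquad\|h_{l_0}-h_{l_1}\|_2\le(2\sqrt S/N+4\theta)\Lambda_k.$$

The first term is controlled over all intervals at once by (4). The second has norm at most $2\delta\theta\Lambda_k$, and Lemma A.4 applies to the third. For these last two terms, maximising over the intervals costs a factor of at most $\sqrt N$. Therefore

$$\big\|\max_{l\in W}|y_l|\big\|_2\le\Lambda_k\big[2R_2+\delta\ell\big(2\sqrt{S/N}+5\sqrt N\theta\big)\big].$$

This bound and (6) also hold at every earlier time, with the same $\theta$. Hence

$$\theta\le2\|\tilde a-a^*\|_2/\lambda_*+4\gamma\sqrt S+4R_2+4\delta\ell\sqrt{S/N}+\theta/2,$$

which gives $\theta\le C\Theta$.

**Step 4: closing the induction.** By (4), for large $B$,

$$\|Eh_{k+1}\|_\infty\le\Lambda_k(R_1+R\theta)+\gamma\lambda_kR\le2H_k(R_1+CR\Theta+R)\le\nu H_k/2.$$

Since $H_{k+1}\ge(1-2\gamma)H_k\ge H_k/2$, property $(P_{k+1})$ holds. Lemma A.2 completes the proof. □

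## B Appendix: Proof of the necessary conditions

### B.1 A common construction

Fix $q\le1/16$. Let $X=(\omega,\xi_1,\xi_2,\dots)$ have independent coordinates, the $\xi_i$ being uniform signs. The label $\omega$ takes each of the values $+,-$ with probability $q$, and each of the values $1,2,3$ with probability $(1-2q)/3$. Put $I_x=\mathbf 1\{\omega=x\}/\sqrt{\mathbb P(\omega=x)}$, and let $\bar\xi_m$ be the mean of the first $m$ signs. Define

$$\phi=\frac{I_++I_-}{\sqrt2},\qquad\psi=\frac{I_+-I_-}{\sqrt2},$$

$$\chi_i=\xi_i\big(q^{1/4}I_++(1-\sqrt q)^{1/2}I_1\big)\quad(i\le N),\qquad b_j=\frac\phi{\sqrt{N'}}+(\xi_j-\bar\xi_{N'})I_2\quad(j\le N').$$

The family $\{\psi,\chi_i,b_j\}$ is orthonormal and bounded by $q^{-1/2}$. We call the $b_j$ *background atoms*. Their sum is $\sqrt{N'}\phi$.

Although $\phi$ and $\psi$ are orthogonal, they have identical empirical correlations with each $\chi_i$:

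$$\langle\chi_i,\phi\rangle_{(n)}=\langle\chi_i,\psi\rangle_{(n)}=sZ_i,\qquad s=\frac{q^{-1/4}}{\sqrt{2n}},\qquad Z_i=\frac1{\sqrt{qn}}\sum_{t:\,\omega_t=+}\xi_{i,t}.\tag{7}$$

Let $\Gamma$ be the empirical Gram matrix of the $\chi_i$. For $d\ge N$, let $\Xi^x$ be the empirical Gram matrix of $(\xi_iI_x)_{i\le d}$ minus the identity. We call a $d\times d$ matrix *$\delta$-regular* if each principal submatrix of order $m$ has norm at most $\delta(m/d)^{1/4}$.

**Lemma B.1** *Fix $q$ and $d/N$, and let $N\to\infty$ with $n/N\to\infty$. The quantities $\|\phi\|_{(n)}^2-1$, $\|\psi\|_{(n)}^2-1$ and $\langle\phi,\psi\rangle_{(n)}$ are $O_P(n^{-1/2})$. With probability tending to one:*

*(i) at least $N/7$ of the $Z_i$ are at least $1$, at least $N/7$ are non-positive, and $\sum Z_i^4\le4N$, so that $\sum Z_i^2\le2N$;*

*(ii) $\Xi^2$, $\Xi^3$ and $\Gamma-I$, padded with zeros, are $C\sqrt{d/n}$-regular. Here $C$ is absolute and in particular does not depend on $q$.*

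**Proof** The first claim follows from Chebyshev's inequality. Given the labels, the $Z_i$ are i.i.d., asymptotically standard Gaussian, and have bounded eighth moments. This gives (i).

Consider $n'$ independent uniform sign vectors in $\mathbb R^m$, with $m+x\le n'$. With probability at least $1-2e^{-x}$, their empirical second moment matrix is within $C\sqrt{(m+x)/n'}$ of the identity [Ver12, Theorem 5.39]. Condition on the labels, take $x=2m\log(ed/m)$, and sum over all subsets. The total failure probability tends to zero. With probability tending to one, the relative error of the frequency of each label $y$ is also at most $\sqrt{\log d/(n\mathbb P(\omega=y))}$.

Since $\sqrt{t\log(e/t)}\le Ct^{1/4}$ on $(0,1]$, each $\Xi^y$ is $C\sqrt{d/(n\mathbb P(\omega=y))}$-regular. Finally, $\Gamma-I$ is a principal submatrix of $\sqrt q\,\Xi^++(1-\sqrt q)\Xi^1$. □

### B.2 Proof of Theorem 2.3

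Take $q=1/16$, $d=N=\lfloor S/(M+1)\rfloor$ and $N'=MN$, for a large absolute integer $M$. The active atoms are the $\chi_i$ and the $b_j$, with

$$f=\sum_i\chi_i+\tfrac12\sum_jb_j=\sum_i\chi_i+\tfrac12\sqrt{N'}\phi.$$

The inactive atoms are $\psi_j=\psi/\sqrt J+(\xi_j-\bar\xi_J)I_3$, for $j\le J$. The dictionary is orthonormal and bounded by $4$. Below, $o(1)$ refers to $C_0\to\infty$, and we may assume that $J\le N$.

Let $\mathcal A$ consist of the $\chi_i$ and the $\psi_j$, and write its empirical Gram matrix as $I+E$. By Lemma B.1 and (7), with probability $1-o(1)$ we have $\|E\|\le\delta:=C\sqrt{N/n}$, with $C$ absolute. By Chebyshev's inequality, we may also assume that $|\langle\psi,f\rangle_{(n)}|\le1$.

Put $\tau=s\sqrt{N'}/6=o(1)$ and $t=\max(\gamma,\tau)$. Choose $M$ so that $\delta\le10^{-5}\tau$.

While only atoms of $\mathcal A$ are selected, the residual vanishes on label $2$ and its empirical norm does not increase. Every background score then has absolute value at most $\|\phi\|_{(n)}\|f\|_{(n)}/\sqrt{N'}<1$. The run therefore stays in $\mathcal A$ until the first time $T$ at which all absolute scores are at most $1+\tau$. This time is finite, since each earlier step lowers the loss by a fixed amount. Write $\beta=\beta_T$.

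**Step 1: an energy inequality.** The initial scores on $\mathcal A$ can be written $o+y+y'$. On the $\chi_i$, take

$$o_i=1,\qquad y_i=3\tau Z_i,\qquad y'=(\Gamma-I)\mathbf 1.$$

On the $\psi_j$, take $o_j=\langle\psi,f\rangle_{(n)}/\sqrt J$ and $y_j=y'_j=0$. Then $\|o\|_\infty\le1$, $\|y'\|_2\le\delta\sqrt N$ and $\|y+y'\|_2\le5\tau\sqrt N$.

Let $U_i$ be the sum of the absolute updates of coordinate $i$, and let $U=\sum U_i$. We have $U_i\ge|\beta_i|$, and either $U_i=0$ or $U_i\ge\gamma$.

A step on atom $i$ with score $c$ lowers half the squared residual norm by $\gamma c^2(1-\gamma\hat G_{ii}/2)$, and $|c|>1+\tau$. The total decrease equals $(o+y+y')\cdot\beta-\frac12\beta^{\mathsf T}(I+E)\beta$. With $F(x)=x-(1-\delta)x^2/2$, it follows that

$$(y+y')\cdot\beta\ge(1+\tau)\Big(1-\frac{\gamma(1+\delta)}2\Big)U-\sum_iF(|\beta_i|).\tag{8}$$

The function $F$ increases on $[0,\gamma]$ and $F(x)/x$ decreases. Hence $F(|\beta_i|)\le U_iF(\gamma)/\gamma$, and (8) yields

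$$(y+y')\cdot\beta\ge\big[\tau(1-\delta)/2-\delta\big]U\ge\tau U/4.\tag{9}$$

In particular, $U\le20\sqrt N\|\beta\|_2$. Inequality (8) also gives $(y+y')\cdot\beta\ge\|\beta\|_2^2/4-\gamma U$. Combining these two bounds, we get $\|\beta\|_2\le100t\sqrt N$.

**Step 2: alignment with the sampling error.** If $Z_i\ge1$, the definition of $T$ gives $\beta_i\ge2\tau+(y'-E\beta)_i$. Since $\|y'-E\beta\|_2\le101\delta\sqrt N$, at least $N/14$ coordinates satisfy $\beta_i\ge\tau$. Each of them has $U_i\ge t$. By (9),

$$y\cdot\beta\ge\tau Nt/56-100\delta Nt\ge\tau Nt/60.$$

Equivalently, $s\sum_{i\le N}Z_i\beta_i\ge sNt/180$.

**Step 3: counting inactive selections.** We have $(sNt)^2\ge c(\gamma^2S^2/n+S^3/n^2)$ for an absolute $c>0$. Choose $c_0$ so that $sNt\ge2000\sqrt J$. Then

$$A:=J^{-1/2}\Big(s\sum_{i\le N}Z_i\beta_i-\langle\psi,f\rangle_{(n)}\Big)\ge10.$$

Let $\beta'$ and $E'$ be the restrictions of $\beta$ and $E$ to the inactive atoms. By (7), their scores at time $T$ form the vector $-A\mathbf 1-(I+E')\beta'$. Its coordinates are bounded by $2$, so

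$$\|\beta'+A\mathbf 1\|_2\le2\sqrt J+o(1)A\sqrt J\le A\sqrt J/4.$$

Thus at most $J/16$ coordinates of $\beta'$ vanish. No background atom has been selected by time $T$, which proves the theorem. □

### B.3 Proof of Theorem 2.4

We need a version of the dyadic argument that loses no logarithm.

**Lemma B.2** *Let $\Xi$ be a $\delta$-regular $d\times d$ matrix, and let $(x_l)$ be a finite non-decreasing or non-increasing sequence in $[0,1]^d$. Then $\|\max_l|\Xi x_l|\|_1\le C\delta d$.*

**Proof** Write $x_l=\int_0^1\mathbf 1\{x_l>t\}\,dt$, and reverse time if necessary. This reduces the claim to the case $x_{l,j}=\mathbf 1\{l'_j\le l\}$, with $l'_j$ possibly infinite.

For each row $i$, choose a maximising time $l_i$ and the corresponding sign. List the $2d$ rows and columns in order of their times, placing columns first in ties. We must bound the sum of the $\Xi_{ij}$, each with the sign of its row, over the pairs in which column $j$ precedes row $i$.

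Pad the list to a power of two no larger than $4d$, and bisect it repeatedly. Each pair is separated exactly once. Level $v$ produces $2^v$ rectangles, each with sides of size at most $2d2^{-v}$. By regularity, each contributes at most $C\delta2^{-v/4}d2^{-v}$. Summing over rectangles and levels concludes. □

**The model.** Choose an integer $w\ge1$ with $1/2+1/(4w)\le\mu$. Set

$$\nu=\frac1{2000w},\qquad N=N'=\lfloor c_1\sqrt n\rfloor,\qquad d=2wN,\qquad\tau=s\sqrt N.$$

We choose $c_1$ small in terms of $w$, then $q$ small, and finally let $n\to\infty$. In particular, $\tau\to0$. We work on the event of Lemma B.1, on which we may also assume that $\|\phi\|_{(n)}\to1$ and $\sqrt N\langle\phi,\psi\rangle_{(n)}\to0$.

There are $N$ blocks. Block $i$ contains $2w$ atoms $g_{i,1},\dots,g_{i,2w}$, called *carriers*. They form $w$ pairs

$$\Big(\xi I_3,\ \big(-\tfrac12\xi+\tfrac{\sqrt3}2\xi'\big)I_3\Big),$$

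each built from its own two signs among $\xi_1,\dots,\xi_d$. The block also contains the *memory atom*

$$g_{i,0}=\frac1{2w}\sum_{r=1}^{2w}g_{i,r}+\theta\chi_i,\qquad\theta=\sqrt{1-\frac1{4w}}.$$

Carriers have coefficient $2$, memory atoms have coefficient $-\nu\tau$, and background atoms have coefficient $1/4$. The only inactive atom is $\psi$.

All atoms have norm one and are bounded by $K_0=q^{-1/2}$. Paired carriers have correlation $-1/2$, and a memory atom has correlation $1/(4w)$ with each of its carriers. All other correlations vanish. There are $(2w+2)N\le\sqrt n$ active atoms, so (i) holds.

On the active atoms, the absolute row sums of $\hat G-G$ are at most $Cd/\sqrt n+o(1)$, with $C$ absolute. Indeed, the contributions of $\Gamma-I$, $\Xi^2$ and $\Xi^3$ are at most $C\sqrt d$ times their norms. The remaining contributions are at most $C\tau\max_i|Z_i|+|\|\phi\|_{(n)}^2-1|$, which tends to zero since $\max_i|Z_i|\le(4N)^{1/4}$. We choose $c_1$ so that these row sums are at most $\nu/5$.

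Suppose, for a contradiction, that a run recovers the support. We consider it up to the time of recovery, so that it selects only active atoms.

At any time, denote the coefficients of the residual $\mathcal R$ by $h_{i,r}$ on carriers, $-z_i$ on memory atoms and $h_j$ on background atoms. Let $H$ be their largest absolute value, and let $\lambda$ be the largest absolute active score. Let $\bar c$ denote scores computed with the population inner product. The off-diagonal absolute row sums of $G$ are at most $3/4$, so on the active atoms

$$H/5\le\lambda\le2H,\qquad|c-\bar c|\le\nu\lambda.\tag{10}$$

Put $x_{i,r}=h_{i,r}-z_i/(2w)$, let $r'$ be the partner of $r$, and let $\bar h$ be the mean of the $h_j$. Then

$$\bar c_{i,r}=x_{i,r}-\tfrac12x_{i,r'},\qquad\bar c_{i,0}=\operatorname{mean}_r\bar c_{i,r}-\theta^2z_i.\tag{11}$$

By (7), the empirical score of a memory atom is exactly

$$c_{i,0}=\operatorname{mean}_rc_{i,r}+\theta D_i,\qquad D_i=\bar h\tau Z_i-\theta(\Gamma z)_i.\tag{12}$$

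**Step 1: signs and monotonicity.** We show by induction that $x_{i,r}\ge0$, $z_i>0$ and $h_j\ge0$, and that $H$ never increases. The sign conditions hold initially. Using (10) and (11), there are four cases.

- *A background atom is selected.* Its score is positive and $h_j\ge(1-\nu)\lambda$. So $h_j$ decreases and remains non-negative.
- *A carrier is selected.* Since $x_{i,r}=\frac43(\bar c_{i,r}+\frac12\bar c_{i,r'})\ge0$, its score cannot be $-\lambda$. Hence $x_{i,r}\ge\bar c_{i,r}\ge(1-\nu)\lambda$. Both $x_{i,r}$ and $h_{i,r}$ decrease and remain non-negative.
- *A memory atom is selected with score $+\lambda$.* Then $z_i\le3\nu\lambda$ and $\operatorname{mean}_r\bar c_{i,r}\ge(1-\nu)\lambda$. Each $\bar c_{i,r}$ is at most $(1+\nu)\lambda$, hence at least $(1-4w\nu)\lambda\ge\lambda/2$. So all $x_{i,r}$ remain non-negative. The new $z_i$ is at most $\lambda$, whereas $H\ge\operatorname{mean}_rx_{i,r}\ge2(1-\nu)\lambda$.
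- *A memory atom is selected with score $-\lambda$.* Since $\operatorname{mean}_r\bar c_{i,r}\ge0$, we have $z_i\ge(1-\nu)\lambda$. The step lowers $z_i$ to a value that is still at least $\lambda/4$, and it raises the $x_{i,r}$.

This completes the induction. By (10), no value of $\lambda$ exceeds ten times an earlier one. Because $3\nu<1/40$, the third case cannot follow the fourth for the same atom.

Thus each $z_i$ first increases and then decreases. The vector $z$ is a difference of two non-decreasing sequences with values in $[0,2]$, and the vector $(h_{i,r})$ is non-increasing with values in $[0,2]$.

**Step 2: most blocks are barely perturbed.** Call block $i$ *good* if, throughout the run,

$$\max_{1\le r\le2w}|c_{i,r}-\bar c_{i,r}|\le\nu\tau/2,\qquad|((\Gamma-I)z)_i|\le\nu\tau/2.$$

On the carriers, $c-\bar c$ is the product of $x$ with the error matrix of their empirical Gram matrix. This error matrix is obtained from $\Xi^3$ by a fixed change of basis within each pair, so it is also $C\sqrt{d/n}$-regular.

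By Step 1 and Lemma B.2, the maxima over time of the two displayed quantities add up, over all blocks, to at most

$$Cd\sqrt{d/n}\le Cw^{3/2}q^{1/4}N\tau.$$

For small $q$, at most $\nu^2N$ blocks are therefore not good.

**Step 3: memory atoms record the sign of $Z_i$.** Consider a good block with $Z_i\le0$. By (12), selecting its memory atom with a positive score requires $D_i\ge0$. Until that atom is first selected, $z_i=\nu\tau$ and hence $D_i<0$. By Step 1, it is never selected with a positive score, so $z_i\le\nu\tau$ throughout.

Such blocks exist, and their memory atoms must be selected before recovery. This requires $\lambda\le\nu\tau/(1-\nu)$. Consequently, the first time $T$ at which $\lambda\le\tau$ exists, and the run selects an active atom at time $T$.

Now consider a good block with $Z_i\ge1$, and the first time at which one of its carriers is selected. Up to that time, all its carriers have population score $1-z_i/(4w)\ge1/2$. This time therefore precedes $T$. Moreover, no background atom has yet been selected, so $\bar h=1/4$.

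At that time the selected carrier has score $\lambda$, and the other carriers of the block have scores at least $\lambda-\nu\tau$. Since $c_{i,0}\le\lambda$, Equation (12) gives $\theta D_i\le\nu\tau$. Hence $z_i\ge\tau/4-2\nu\tau\ge\tau/5$.

By the fourth case of Step 1, any later decrease before time $T$ leaves $z_i\ge\tau/4$. Thus $z_i\ge\tau/5$ at time $T$.

**Step 4: the inactive atom wins.** At time $T$, Equation (10) gives $0\le z_i\le5\tau$ for all $i$, and $0\le\bar h\le5\tau$. Steps 2 and 3 and the Cauchy–Schwarz inequality yield

$$\sum_iZ_iz_i\ge\frac\tau5\Big(\frac N7-\nu^2N\Big)-\sqrt2\,\nu\tau N-5\sqrt2\,\nu\tau N\ge\frac{\tau N}{50}.$$

By (7),

$$\langle\psi,\mathcal R\rangle_{(n)}=\bar h\sqrt N\langle\phi,\psi\rangle_{(n)}-\theta s\sum_iZ_iz_i\le\big(o(1)-\theta sN/50\big)\tau.$$

Since $sN\to c_1q^{-1/4}/\sqrt2$, we can choose $q$ so that $sN\ge120$ for large $n$. The absolute score of $\psi$ then exceeds $\tau\ge\lambda$. The algorithm must select $\psi$ at time $T$, a contradiction. □

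### B.4 Proof of Theorem 2.1

Part (i) is Theorem 2.2 with $\eta=0.1$ and $\lambda_*=(1-\mu)\alpha/5$.

For (ii), let $Q$ now denote the term given by the brace in (1). If $p<S^2$, then $S\log p\le2S^{3/2}\le2Q$. The inequality $n\le c\Psi$ therefore places us in one of the three cases below.

In each case, we complete the dictionary to $p$ atoms with new independent signs. A run that recovers the support never selects them. In the first two cases the size of the support is known, so recovery means that the first distinct selected atoms identify it. Fano's inequality then applies.

*Case 1: $n\le3c\sigma^2\alpha^{-2}\log p$.* Take independent signs as atoms, noise variance $\sigma^2$, and $f=\alpha g_j$ with $j$ uniform. The average probability of success is at most $(n\alpha^2/(2\sigma^2)+\log2)/\log p$. This is at most $1/2$ for small $c$.

*Case 2: $n\le S/4$, or else $p\ge S^2$ and $n\le3cS\log p$.* Let $2^d\le S<2^{d+1}$ and $P=\lfloor p/S\rfloor\ge8$. With independent signs $\xi_j,\xi'_i$, take the orthonormal atoms $\xi_j\prod_{i\in A}\xi'_i$, for $j\le P$ and $A\subset\{1,\dots,d\}$. Let

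$$f=\alpha\xi_j\prod_{i\le d}(1+\xi'_i),$$

with $j$ uniform and no noise. An observation is zero except on an event of probability at most $2/S$, on which it carries at most one bit. The average probability of success is at most $(2n/S+1)\log2/\log P$. This is at most $1/2$ for small $c$ and large $S_0$.

*Case 3: $S/4<n\le6cQ$.* Here $n$ is large when $S_0$ is large. If $\mu>1/2$ and $\gamma\le1/2$, then $\sqrt n\le S$ for small $c$, and Theorem 2.4 applies.

Otherwise $Q\le4(S^{3/2}+\gamma^2S^2)$. Apply Theorem 2.3 with $J=1$ and sparsity $S'=\min\{S,\lfloor n/C_0\rfloor\}$. If $S'=S$, its condition holds for small $c$. If $S'<S$, it holds for large $S_0$, because $S'^3/n^2$ is of order $n$.

In both situations, multiplying $f$ by a positive constant ensures $\mathbf{H_{SNR}}$ without changing the possible sequences of selections. □

## References

[Bou02] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

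[Büh06] P. Bühlmann. Boosting for high-dimensional linear models. *Annals of Statistics*, 34(2), 2006.

[CCGV14] M. Champion, C. Cierco-Ayrolles, S. Gadat and M. Vignes. Sparse regression and support recovery with $\mathbb L_2$-Boosting algorithms. *Journal of Statistical Planning and Inference*, 2014. doi:10.1016/j.jspi.2014.07.006.

[CP11] E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Transactions on Information Theory*, 57(11), 2011.

[EHJT04] B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Annals of Statistics*, 32(2), 2004.

[Fuc04] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Transactions on Information Theory*, 50(6), 2004.

[GV06] R. Gribonval and P. Vandergheynst. On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. *IEEE Transactions on Information Theory*, 52(1), 2006.

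[HTTW07] T. Hastie, J. Taylor, R. Tibshirani and G. Walther. Forward stagewise regression and the monotone lasso. *Electronic Journal of Statistics*, 1, 2007.

[KR08] S. Kunis and H. Rauhut. Random sampling of sparse trigonometric polynomials II: Orthogonal Matching Pursuit versus Basis Pursuit. *Foundations of Computational Mathematics*, 8, 2008.

[KS23] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679.

[LSK16] Y. Luo, M. Spindler and J. Kück. High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927.

[PKP19] C. Poon, N. Keriven and G. Peyré. Support localization and the Fisher metric for off-the-grid sparse regularization. *AISTATS*, 2019.

[Rau08] H. Rauhut. On the impossibility of uniform sparse reconstruction using greedy methods. *Sampling Theory in Signal and Image Processing*, 7(2), 2008.

[TG07] J. A. Tropp and A. C. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Transactions on Information Theory*, 53(12), 2007.

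[Tio26] M. Tiomoko. Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720.

[Tro04] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10), 2004.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[Vog18] M. Vogt. On the differences between $L_2$Boosting and the Lasso. arXiv:1812.05421.

[Wai09] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5), 2009.
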